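# Limits of Collusion-Proof Quality, Effort, and Data Elicitation for a Single Binary Task

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing requester without ground truth can elicit workers' quality, effort, and data by scoring workers against each other. The mechanisms of Gong and Shroff do so in Nash equilibrium, but two cooperating workers can defeat them. We study how large a coalition any mechanism can deter when its members share data, effort, and rewards. We consider one binary task with a uniform prior, assigned to $n$ risk-neutral workers with independent symmetric errors, and we place no limit on rewards. For private quality, we construct a mechanism that deters every coalition of at most $n/2$ workers. This size is optimal to within one worker if the quality range comes close enough to random guessing. For every quality profile, no mechanism deters all coalitions of up to $\lceil 2n/3\rceil$ workers. Our main result is the sharp threshold for workers of a common, known quality $q$. As $n\to\infty$, the largest fraction that can be deterred tends to $1/(1+2\sqrt{q(1-q)})$ if $q\le(2+\sqrt2)/4$, and to $(4q-2)/(4q-1)$ otherwise. Both values exceed one half. Evaluated at the lowest possible quality, this threshold also bounds every mechanism for private quality.**

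***Index Terms*—Collusion, crowdsourcing, peer prediction.**

## I. Introduction

Data crowdsourcing combines noisy observations from many workers into one estimate. The requester also needs to know how accurate that estimate is. This depends on each worker's quality, on whether the worker made effort, and on whether it reported what it saw. Gong and Shroff [1] designed mechanisms for quality, effort, and data elicitation (QEDE), under which no single worker gains by manipulating any of the three.

Their guarantee does not extend to pairs. A QEDE reward increases when a worker agrees with its reference worker. If the worker stays idle and copies the reference's data, then its reward rises, the reference's reward does not fall, and the pair saves one worker's cost. The requester counts one observation twice and is misled about accuracy.

How far can the guarantee be strengthened? The requester does not know who colludes or how many do, so one mechanism must deter all coalitions up to some size $K$. One might expect the limit to be $n/2$, because a majority that negates its data looks exactly like an honest majority facing a lying minority. We show that the limit can be higher and depends on the workers' quality $q$. Put $\theta=2q-1$ and

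$$
\kappa(q)=\frac1{1+\lambda^*},\qquad
\lambda^*=\begin{cases}\sqrt{1-\theta^2},&\theta\le1/\sqrt2,\\[2pt] 1/(2\theta),&\theta\ge1/\sqrt2.\end{cases}\tag{1}
$$

This function increases from $1/2$ to $2/3$. For example, $\kappa(0.8)=5/9$ and $\kappa(0.9)=8/13$.

We prove the following for one uniformly distributed binary label, a fixed set of $n$ assigned workers, and unrestricted rewards.

1) For private quality, an explicit mechanism deters all coalitions of size at most $n/2$. Every best response of such a coalition leaves the requester's posterior exactly correct.
2) Whatever the qualities are, no mechanism deters all coalitions of size at most $\lceil2n/3\rceil$.
3) For a common, known quality $q$, the largest achievable $K$ is $(\kappa(q)+o(1))n$.
4) The mechanism in 1) is nearly optimal when quality can be low. For the range $[0.55,0.95]$ simulated in [1], the best achievable fraction is asymptotically between $50\%$ and $50.13\%$.

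Section II discusses earlier work, and Section III gives the model. Section IV presents the mechanism for private quality, and Section V establishes the thresholds. Sections VI and VII discuss scope and open questions. Proofs are in the Appendix.

## II. Related Work

### A. Elicitation Without Ground Truth

Peer prediction [2] scores a report against other reports, and [1] adds private quality and hidden effort. The QEDE reward uses a debiased agreement indicator. The same device underlies learning with noisy labels [3] and surrogate scoring rules [4]. We use it too, together with the exponential loss, whose minimizer is known to recover the log-odds [5].

### B. Collusion Among Workers

The closest work is by Jurca and Faltings [6, Sec. 4.5]. They design rewards against a coalition of one prescribed size that pools signals and rewards. They observe numerically that the cost grows exponentially beyond half the crowd. They also note that their rewards need not deter smaller coalitions, although they expect them to do so in practice. Our results show that requiring deterrence of all smaller coalitions creates a feasibility threshold, and they locate it.

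Han *et al.* [7] find exact coalition thresholds for the classical peer prediction mechanism when members do not share signals. Zhao, Chen, and Zhou [8] allow side contracts under unshared beliefs and leave pooled beliefs to future work. Schoenebeck, Yu, and Zhang [9] tolerate adversarial workers by using many tasks. We allow both pooled signals and side payments, and we optimize over all single-task mechanisms. We know of no earlier sharp threshold for this problem.

Three of our arguments adapt ideas from other fields. The partition into three groups is in the spirit of lower bounds for Byzantine agreement [10]. Lemma 4 uses the standard Green's function method for weighted polynomials [11]. Lemma 5 uses squared Krawtchouk polynomials, as in linear programming bounds for codes [12].

## III. Quality-Aware Crowdsourcing With Coalitions

### A. System Model

*1) Data Observation:* The ground truth $X$ is uniform on $\{-1,1\}$ and is never revealed. The task is assigned to all of $n\ge2$ workers.

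*2) Quality and Effort:* Worker $i$ has quality $q_i\in[\underline q,\bar q]\subset(1/2,1)$, and we write $p_i=1-q_i$. At cost $c>0$, it observes $D_i\in\{-1,1\}$ with $\Pr(D_i=X\mid X)=q_i$. The data are independent given $X$. A worker that makes no effort observes nothing.

*3) Rewards:* Each worker first reports a quality $q_i'\in[\underline q,\bar q]$ and later reports data $d_i'$. A mechanism consists of real-valued reward functions $r_i(\boldsymbol q',\boldsymbol d')$. A worker's payoff is its reward minus its cost.

*4) Coalitions:* A coalition $T$ chooses its members' quality reports. It then lets members make effort, in an order that may depend on the data seen so far, and it may stop at any time. Finally, it chooses all its data reports using everything it has observed. It may randomize. Its *truthful strategy* is for every member to make effort and report its own quality and data.

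### B. Mechanism Design Objective

*Definition 1:* A mechanism is *$K$-truthful* if the following holds for every quality profile and every coalition $T$ with $|T|\le K$. When the other workers are truthful, the truthful strategy maximizes the expected total payoff of $T$.

The case $K=1$ is the Nash equilibrium requirement of [1].

*Definition 2:* The *collusion threshold* $K^*(n;\underline q,\bar q)$ is the largest $K\le n$ for which a $K$-truthful mechanism exists. We write $K^*(n;q)$ when $\underline q=\bar q=q$.

Our impossibility results do not assume individual rationality. Our constructions achieve it by adding a constant that makes every reward at least $c$.

## IV. A Truthful Mechanism Against Half of the Workers

Let $p_j'=1-q_j'$ and $\ell_j'=\log(q_j'/p_j')$. For $x\in\{-1,1\}$, define

$$
\chi_j(x)=\frac{\mathbf 1_{d_j'=x}+q_j'-1}{2q_j'-1},\qquad
\gamma_j(x)=q_j'e^{-x\ell_j'/2}+p_j'e^{x\ell_j'/2}.
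$$

For $\boldsymbol x\in\{-1,1\}^n$, let $\operatorname{maj}_i(\boldsymbol x)$ be the sign of $\sum_{j\ne i}x_j$, with ties resolved as $1$.

*Definition 3:* The *debiased majority mechanism* pays

$$
r_i=C_0-C_1\sum_{\boldsymbol x\in\{-1,1\}^n}\ \prod_{j=1}^n\chi_j(x_j)\,\gamma_j\big(x_j\operatorname{maj}_i(\boldsymbol x)\big).\tag{2}
$$

Here $C_1>c/(\epsilon_0^2\epsilon_1)$, where $\epsilon_0=(\bar q(1-\bar q))^{n/2}$ and $\epsilon_1=1-2\sqrt{\underline q(1-\underline q)}$. The constant $C_0$ makes all rewards at least $c$.

*Lemma 1:* Let $|T|\le n/2$, and let the other workers be truthful. Given $X$ and the reports of $T$, each member of $T$ has expected reward

$$
C_0-C_1e^{-X\Lambda'/2}\prod_{j\notin T}2\sqrt{p_jq_j},\qquad \Lambda'=\sum_{j\in T}\ell_j'd_j'.\tag{3}
$$

*Theorem 1:* The debiased majority mechanism is $\lfloor n/2\rfloor$-truthful. Suppose that a coalition of size at most $n/2$ plays any best response to truthful outsiders. Then all workers make effort, and the posterior of $X$ computed from the reports equals the true posterior.

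*Remark 1:* A coalition can slightly bias an ordinary majority vote. The reward (2) instead debiases each report and then applies the multilinear extension of the vote. In expectation, every honest worker votes exactly $X$. The coalition is therefore scored as if the ground truth were known, whatever quality it claims.

## V. The Largest Coalition That Can Be Deterred

### A. Workers of Arbitrary Quality

*Theorem 2:* Fix any quality profile in $(1/2,1)^n$, even one known to the requester. No mechanism makes the truthful strategy a best response for every coalition of size at most $\lceil 2n/3\rceil$.

### B. Workers of Common Quality

Let all workers have the same known quality $q$. Put $p=1-q$ and $a=p/q<1$. Fix $K$ with $n/2<K<n$, and put

$$N=n-K,\qquad L=K-1.$$

The incentive constraints are linear in the rewards. They are also invariant under permuting the workers and negating all labels. By averaging, we may assume that each worker receives $R(s)$, where $s$ is the number of reports that differ from its own.

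We count wrong reports by generating functions. A truthful worker has generating function $u$, and a worker that negates its data has generating function $v$, where

$$u(z)=q+pz,\qquad v(z)=p+qz.$$

Put $b=v/u=(z+a)/(1+az)$. For a function $F$ and a polynomial $g=\sum_y g_yz^y$, write $F[g]=\sum_yF(y)g_y$. Also write $(AF)(y)=qF(y)+pF(y+1)$, so that $F[gu]=(AF)[g]$.

Consider a worker when $N$ of the others are truthful and exactly $y$ of the remaining $L$ reports are wrong. Let $\rho(y)$ be its expected reward if its own report is right, and $\sigma(y)$ if it is wrong. Let $S_k(y)$ be the expected total reward of a coalition of size $k\le K$ that submits $y$ wrong reports. Then

$$
S_k[g]=\rho\big[(kg-zg')u^{K-k}\big]+\sigma\big[g'u^{K-k}\big],\qquad \deg g\le k.\tag{4}
$$

We use (4) to define $S_k$ for any pair $(\rho,\sigma)$ of functions on $\{0,\dots,L\}$. Put $\Delta_k(y)=S_k(y)-S_k(y+1)$.

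Let $V$ be the space of real polynomials of degree at most $L$ that are divisible by $v^N$. The map

$$(Jg)(z)=z^Lg(1/z)\,b(z)^N$$

is an involution of $V$, and $|Jg|=|g|$ on the unit circle.

Finally, let $P(y)=\binom Lyp^yq^{L-y}$. The symbol $\lesssim$ denotes inequality up to a factor $n^{O(1)}$, uniformly in $y$ and in the rewards.

*Lemma 2:* The following hold.

1) A pair $(\rho,\sigma)$ comes from a reward function $R$ if and only if
$$\rho[g]=\sigma[Jg]\quad\text{for all }g\in V.\tag{5}$$
2) For $1\le k\le L$, we have $\Delta_k=A^{L-k}\Gamma_k$, where $\Gamma_k=(K-k)\Delta_L-(L-k)A\Delta_K$.
3) The map $(\rho,\sigma)\mapsto(S_K,S_L)$ is a linear bijection onto the pairs satisfying
$$S_K[u^K]/K=S_L[u^L]/L.\tag{6}$$
The values $\rho(y)$ and $\sigma(y)$ depend only on $S_K$ and $S_L$ at arguments at least $y$.
4) Put $\Xi(x)=|S_K(x)|+|S_K(x+1)|+|S_L(x)|$. Then
$$|\rho(y)|+|\sigma(y)|\lesssim\max_x\frac{P(x)}{P(y)}\,\Xi(x),\tag{7}$$
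where the maximum may be taken over either $0\le x\le y$ or $y\le x\le L$.

Call a function $F$ on $\{0,\dots,m\}$ *balanced* if $a^yF(y)$ is invariant under $y\mapsto m-y$. The operator $A$ preserves balance, because $a^y(AF)(y)=q\big(a^yF(y)+a^{y+1}F(y+1)\big)$.

*Lemma 3:* If $R$ is $K$-truthful, then $\Delta_K$ and $\Delta_L$ are not both identically zero, and

$$0\le\Delta_k(y)\le a^{k-2y-2}\Delta_k(k-1-y),\qquad 0\le y<k\le K.\tag{8}$$

Conversely, if $\Delta_K,\Gamma_1,\dots,\Gamma_L$ are strictly positive and balanced, then a positive multiple of $R$ is $K$-truthful.

Condition (5) expresses the absence of ground truth. When $N/L>\lambda^*$, it barely involves outcomes in which most of the coalition is right.

*Lemma 4:* Fix $\lambda\in(\lambda^*,1)$. There is $\eta>0$ such that, whenever $N\ge\lambda L$, every $g\in V$ satisfies

$$|g_y|\le e^{-\eta L}\max_{|z|=1}|g(z)|\qquad\text{for }y\le L/2.$$

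*Proposition 1:* $\liminf_{n\to\infty}K^*(n;q)/n\ge\kappa(q)$.

On the other side of $\lambda^*$, the following polynomial yields a certificate of impossibility.

*Lemma 5:* Fix $\lambda\in(0,\lambda^*)$. There are integers $L_0>N_0>\lambda L_0$ and a probability generating function $G$ of degree $L_0$ such that:

1) $v^{N_0}$ divides $G$, and all zeros of $G$ lie in the open unit disk;
2) $|G(z)|<1$ when $|z|=1$ and $z\ne1$;
3) $G'(1)>L_0/2+\theta N_0$.

*Proposition 2:* $\limsup_{n\to\infty}K^*(n;q)/n\le\kappa(q)$.

Propositions 1 and 2 give the main result.

*Theorem 3:* For every fixed common quality $q\in(1/2,1)$ known to the requester,

$$\lim_{n\to\infty}\frac{K^*(n;q)}n=\kappa(q).$$

*Remark 2:* The requester cannot identify a lying majority, but deterrence does not require identifying it. The construction penalizes both sides of a large disagreement. It adds a zero-sum transfer, under which a mostly wrong coalition loses more with each further wrong report. Lemma 4 shows that an exponentially small correction makes these rewards computable without $X$.

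### C. Workers of Private Quality

A $K$-truthful mechanism for $[\underline q,\bar q]$ remains $K$-truthful when all qualities and quality reports are fixed at $\underline q$. The bounds for common quality therefore limit the joint elicitation problem of [1].

*Proposition 3:* For every fixed quality range,

$$\lfloor n/2\rfloor\le K^*(n;\underline q,\bar q)\le\big(\kappa(\underline q)+o(1)\big)n.$$

Moreover, for each $n$ there is $q^{(n)}>1/2$ such that $K^*(n;\underline q,\bar q)\le\lceil n/2\rceil$ whenever $\underline q\le q^{(n)}$.

*Remark 3:* As a guarantee for all quality ranges, Theorem 1 is thus exactly optimal for even $n$. It is within one worker of optimal for odd $n$.

## VI. Discussions on Trusted References and Richer Protocols

Suppose, as in [1, Sec. VI], that the requester has one trusted observation $d_0$ of known quality. It can then pay every worker

$$C_0-C_1\sum_{x=\pm1}\chi_0(x)\exp\Big(-\frac x2\sum_{j=1}^n\ell_j'd_j'\Big).$$

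Formula (3) now holds for every coalition, so this mechanism is $n$-truthful. One identified honest worker thus suffices, whereas by Theorem 2 an unidentified honest third does not.

Prediction reports, extra rounds, and random rewards do not avoid our upper bounds. Consider any single-task protocol with finite expected rewards in which all $n$ workers are meant to make effort and can do so before sending a data-dependent message. Fix the qualities, and let $r_i(\boldsymbol d)$ be the expected reward when everyone follows the protocol on data $\boldsymbol d$. A coalition can follow the protocol on substituted data. Hence these rewards must satisfy all the effort and data constraints used in our proofs.

## VII. Conclusion and Future Work

For a single uniform binary label, joint elicitation of quality, effort, and data can withstand half of the assigned workers colluding, and never two thirds. For a common, known quality, the limiting fraction is exactly $\kappa(q)$.

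For a fixed interval of private qualities, we have not closed the gap between $1/2$ and $\kappa(\underline q)$. Our constructions may use rewards exponential in $n$, and we have not determined the smallest possible rewards. Assignments that depend on reported quality also remain to be studied.

## Appendix

### A. Proof of Lemma 1

For a truthful worker $j$, we have $\mathbb E[\chi_j(x)\mid X]=\mathbf 1_{x=X}$. Take the expectation of (2) over the outsiders. By conditional independence, only the terms with $x_j=X$ for all $j\notin T$ remain.

For $i\in T$, these terms have $\operatorname{maj}_i(\boldsymbol x)=X$, because $n-|T|>|T|-1$. The sum therefore factors. Each outsider contributes $\gamma_j(1)=2\sqrt{p_jq_j}$. Each member contributes

$$\sum_x\chi_j(x)\gamma_j(xX)=\frac{q_j'\gamma_j(d_j'X)-p_j'\gamma_j(-d_j'X)}{q_j'-p_j'}=e^{-X\ell_j'd_j'/2}.\qquad\blacksquare$$

### B. Proof of Theorem 1

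It suffices to consider pure strategies. Let $o$ be the coalition's final record of observations, and let $P_\pm(o)$ be its probability given $X=\pm1$. By the AM–GM inequality,

$$
\mathbb Ee^{-X\Lambda'/2}=\frac12\sum_o\Big(P_+(o)e^{-\Lambda'(o)/2}+P_-(o)e^{\Lambda'(o)/2}\Big)\ge\sum_o\sqrt{P_+(o)P_-(o)}.
$$

Equality holds exactly when $\Lambda'=\log(P_+/P_-)$ on every record. The truthful strategy attains equality.

Each term in the last sum is at least $\epsilon_0$. Letting one more worker $j$ observe replaces a term by two terms whose sum is smaller by the factor $2\sqrt{p_jq_j}\le1-\epsilon_1$. So if a strategy ever stops early, its sum exceeds the full-effort sum by at least $\epsilon_0\epsilon_1$.

The product in (3) is at least $\epsilon_0$. Stopping early therefore loses at least $C_1\epsilon_0^2\epsilon_1>c$ per member and saves at most $c$ per member.

Thus the best responses are exactly the full-effort strategies for which $\Lambda'$ is the coalition's true log-likelihood ratio. Adding the outsiders' terms gives the true posterior log-odds. $\blacksquare$

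### C. Proof of Theorem 2

Suppose such a mechanism exists, and fix truthful quality reports. By averaging, assume that $r_i(\boldsymbol d)=r_i(-\boldsymbol d)$. Partition the workers into groups $T_1,T_2,T_3$ of size at least $\lfloor n/3\rfloor$. Any two groups together have at most $\lceil2n/3\rceil$ members.

Let $W_T(F)$ be the expected total reward of $T$ when exactly the workers in $F$ negate their data. This value is unchanged when $F$ is replaced by its complement.

Take $T=T_1\cup T_2$. Write its expected reward from reporting $d$, given $X$, as $\alpha(d)+\beta(d)X$. The function $\alpha$ is even. With $m(d)=\mathbb E[X\mid D_T=d]$, truthfulness gives

$$\alpha(d)+m(d)\beta(d)\ge\alpha(d')+m(d)\beta(d').$$

Suppose $0\le m(d)<m(d')$. Adding the constraint with $d$ and $d'$ exchanged gives $\beta(d')\ge\beta(d)$, and hence $\alpha(d)\ge\alpha(d')$. By evenness, $|m(d)|<|m(d')|$ implies $\alpha(d)\ge\alpha(d')$.

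If $\Lambda(d)$ is the log-likelihood ratio, then $m(d)=\tanh(\Lambda(d)/2)$ and $\Pr(D_T=d)\propto\cosh(\Lambda(d)/2)$. So $\Pr(D_T=d)$ is a strictly increasing function of $|m(d)|$, and

$$\big(\Pr(D_T=d)-\Pr(D_T=d')\big)\big(\alpha(d)-\alpha(d')\big)\le0\quad\text{for all }d,d'.$$

Sum this over $d$ with $d'=(-d_{T_1},d_{T_2})$ to get $\mathbb E\alpha(D_T)\le\mathbb E\alpha(-D_{T_1},D_{T_2})$. Given either value of $X$, the function $\alpha$ averages the reward over $T_3$ being truthful or negating. The inequality therefore reads

$$W_T(\emptyset)+W_T(T_3)\le W_T(T_1)+W_T(T_2).$$

Adding the inequalities for the three pairs of groups and cancelling gives

$$\sum_{j=1}^3\big(W_{T_j}(\emptyset)-W_{T_j}(T_j)\big)\le0.$$

However, group $T_j$ can stay idle, draw an independent uniform label, and simulate its data from that label. This earns $\frac12\big(W_{T_j}(\emptyset)+W_{T_j}(T_j)\big)$. Hence the $j$th summand is at least $2c|T_j|$, and $2cn\le0$, a contradiction. $\blacksquare$

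### D. Proof of Lemma 2

1) Put $g^*=z^Lg(1/z)$. A pair comes from $R$ exactly when $\rho[g]=R[gu^N]$ and $\sigma[g]=R[g^*v^N]$ for all $g$ of degree at most $L$. These prescriptions extend to one linear functional if and only if they agree whenever $gu^N=\tilde g^*v^N$. Since $u$ and $v$ are coprime, this equation means that $g\in V$ and $\tilde g=Jg$.

2) Put $f=q\rho+p\sigma$. The product rule in (4) gives

$$S_K[gu^{K-k}]=S_k[g]+(K-k)f[gu^{L-k}].$$

The case $k=L$ gives $f=AS_K-S_L$. Substituting this back and taking differences proves the claim.

3) and 4) Set $P(-1)=P(K)=0$, and for $0\le x\le K$ put

$$\phi(x)=P(x)f(x)-\big(qP(x)+pP(x-1)\big)S_K(x)/K.$$

Since $S_K(x)=(K-x)\rho(x)+x\sigma(x-1)$, we have $\phi(x)=pP(x)\sigma(x)-pP(x-1)\sigma(x-1)$. Therefore

$$pP(y)\sigma(y)=\sum_{x\le y}\phi(x)=-\sum_{x>y}\phi(x).$$

Together with $\rho=(f-p\sigma)/q$, this proves injectivity, the dependence claim, and (7). The identity $\sum_x\phi(x)=0$ gives (6). The domain and the hyperplane (6) both have dimension $2K$, so the map is onto. $\blacksquare$

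### E. Proof of Lemma 3

Suppose a coalition of size $k$ observes $y$ values $-1$ and reports $x$ such values. Its expected reward is proportional to $a^yS_k(x)+a^{k-y}S_k(k-x)$. Increasing $x$ by one changes this by

$$a^{k-y}\Delta_k(k-1-x)-a^y\Delta_k(x).\tag{9}$$

Truthfulness at $y=x$ and at $y=x+1$ gives

$$a^{k-2x}\Delta_k(k-1-x)\le\Delta_k(x)\le a^{k-2x-2}\Delta_k(k-1-x).$$

Since $a<1$, this implies (8). If $\Delta_K=\Delta_L=0$, then $\Delta_1=0$ by Lemma 2, and a single worker gains by staying idle.

For the converse, Lemma 2 shows that every $\Delta_k$ is positive and balanced. Then (9) equals $a^x\Delta_k(x)(a^{x+1-y}-a^{y-x})$, which is positive for $x<y$ and negative for $x\ge y$. So the true count is the unique optimal count.

Regard all data as drawn in advance. A strategy that ever stops early reports a wrong count with positive probability, so it strictly lowers the expected reward. There are finitely many pure strategies. Scaling $R$ makes each such loss exceed $Kc$. $\blacksquare$

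### F. Proof of Lemma 4

Normalize so that $|g|\le1$ on the unit circle. By Cauchy's estimate, it suffices to find $r<1$ and $\eta>0$, depending only on $q$ and $\lambda$, such that

$$|g(z)|\le e^{-\eta L}r^{L/2}\quad\text{on }|z|=r.\tag{10}$$

*Case 1: $\theta\ge1/\sqrt2$.* The maximum principle gives $|g(z)|\le|b(z)|^N\le b(r)^{\lambda L}$. We have $b(1)=1$, $b'(1)=\theta$, and $\lambda\theta>1/2$. Hence $b(r)^\lambda<r^{1/2}$ for $r$ slightly below $1$.

*Case 2: $\theta<1/\sqrt2$.* Put $\beta=1-\theta^2$, so that $\lambda^2>\beta>\theta^2$. Put $\nu=(1-\lambda^2)/\beta\in(0,1)$ and

$$\omega=\frac{1+z}{1-z},\qquad\zeta=\sqrt{1-\nu+\nu\omega^2}.$$

The unit circle corresponds to $\omega=\mathrm i\tau$ with $\tau$ real or infinite. Let $\mathcal A$ be the arc where $\nu\tau^2\ge1-\nu$, including $z=1$. On the Riemann sphere minus $\mathcal A$, take the analytic branch with $\operatorname{Re}\zeta>0$, and define

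$$\Psi=\frac\lambda2\log\left|\frac{\omega-\theta}{\omega+\theta}\right|+\frac12\log\left|\frac{\zeta+1}{\zeta-1}\right|-\frac\lambda2\log\left|\frac{\zeta+\lambda}{\zeta-\lambda}\right|.$$

The function $\Psi$ tends to $0$ on $\mathcal A$. Since $\zeta^2-1=\nu(\omega^2-1)$ and $\zeta^2-\lambda^2=\nu(\omega^2-\theta^2)$, it is harmonic except possibly at $z=0,\infty,-a,-1/a$. Up to bounded terms, it behaves at these points like

$$-\tfrac12\log|z|,\qquad\tfrac12\log|z|,\qquad\lambda\log|z+a|,\qquad0.$$

The polynomial $g$ has degree at most $L$ and vanishes to order at least $\lambda L$ at $-a$. So $\log|g|-\frac L2\log|z|-L\Psi$ is bounded above near all four points, and it extends subharmonically across them. The maximum principle gives

$$|g(z)|\le|z|^{L/2}e^{L\Psi(z)}.\tag{11}$$

On the unit circle outside $\mathcal A$, we have $0<\zeta\le\sqrt{1-\nu}<\lambda$. There $\Psi=\operatorname{artanh}\zeta-\lambda\operatorname{artanh}(\zeta/\lambda)\le0$ by convexity. Thus $\Psi\le0$ on the whole circle.

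Using $z\,d\omega/dz=(\omega^2-1)/2$, the radial derivative is

$$r\,\partial_r\Psi=\operatorname{Re}\frac{\lambda\theta(\omega^2-1)-\beta\omega\zeta}{2(\omega^2-\theta^2)}.$$

This extends continuously to the circle from inside, including at $z=1$, where $\zeta/\omega\to\sqrt\nu$. On the circle, $|\operatorname{Re}(\omega\zeta)|\le\sqrt\nu\,\tau^2$, so the derivative is at least $(\lambda\theta-\beta\sqrt\nu)/2$. This is positive because $\lambda^2\theta^2-\beta^2\nu=\lambda^2-\beta>0$.

Hence $\Psi\le-\eta<0$ on some circle of radius $r<1$, and (11) gives (10). $\blacksquare$

### G. Proof of Proposition 1

Take odd $K=2h+1$ with $K/n$ tending to a number in $(1/2,\kappa(q))$. For large $n$, Lemma 4 applies with a fixed $\lambda$. We use Euclidean norms on pairs and on coefficient vectors. Call a pair balanced if its $\Delta_K$ and $\Delta_L$ are balanced. Its $\Gamma_k$ are then balanced too.

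*1) A balancing operator.* Given a pair $\pi$, keep $S_K(y)$ and $S_L(y)$ for $y>h$. Redefine them for $y\le h$ by requiring that $\Delta_K$ and $\Delta_L$ be balanced, that $\Delta_L(h-1)=\Delta_L(h)=0$, and that (6) hold.

Each reflected increment is a retained increment times a positive power of $a$. The only remaining unknown is $\Delta_K(h)$. Its coefficient in $S_K[u^K]$ is $\Pr(\mathrm{Bin}(K,p)\le h)\ge1/2$, so (6) determines it.

By Lemma 2, this defines a balanced pair $\mathcal E\pi$ that is linear in $\pi$ and equals $\pi$ for $y>h$. Applying (7) on the side of $y$ away from the mode of $P$ gives $\|\mathcal E\|\lesssim1$.

*2) A zero-sum pair.* Let $\pi_0$ come from $R(s)=s(2s-n)$. These rewards sum to zero on every report profile.

A truthful worker facing $s$ wrong reports earns $qR(s)+pR(n-1-s)$ in expectation. The increment of this expression in $s$ is $4s-(n-2)(1+2p)$. A coalition earns the negative of its outsiders' total, so

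$$\Delta_k(y)=(n-k)\big[4y+4p(n-1-k)-(n-2)(1+2p)\big].$$

It follows that

$$\Delta_K(y)=N\big[4(y-h)+\theta(K-N)\big],\qquad\Gamma_k(y)=(n-k)\big[4(y-h+p)+\theta(K-N)\big].$$

Both are at least $1$ for $y>h$.

*3) A majority pair.* Let $\pi_1=(-\mathbf 1_{y>h},-\mathbf 1_{y\ge h})$. It has $\Delta_K=K\mathbf 1_{y=h}$ and $\Gamma_k=kA\mathbf 1_{y=h}$, and it is balanced.

For a suitable $C=n^{O(1)}$, the balanced pair $\pi_2=\mathcal E\pi_0+C\pi_1$ therefore satisfies

$$\Delta_K(y)\ge1,\qquad\Gamma_k(y)\ge1\qquad\text{for all }y\ge h\text{ and }1\le k\le L.\tag{12}$$

*4) Exact correction.* For $\pi=(\rho,\sigma)$, define $\Phi\pi\in V$ by

$$\langle\Phi\pi,g\rangle=\rho[g]-\sigma[Jg]\quad\text{for }g\in V.$$

Condition (5) says that $\Phi\pi=0$. By Lemma 4, if $\pi$ vanishes for $y>h$, then $\|\Phi\pi\|\le e^{-\Omega(n)}\|\pi\|$.

For $y>h$, the pair $\pi_2$ agrees with the pair coming from $s(2s-n)-C$, which satisfies (5). Hence $\|\Phi\pi_2\|\le e^{-\Omega(n)}$.

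For $\xi\in V$, we have $\Phi(\xi,0)=\xi$, and $\mathcal E(\xi,0)-(\xi,0)$ vanishes for $y>h$. The map $\xi\mapsto\Phi\mathcal E(\xi,0)$ is thus within $e^{-\Omega(n)}$ of the identity in operator norm. So there is $\xi\in V$ with $\|\xi\|\le e^{-\Omega(n)}$ and

$$\Phi\big(\pi_2+\mathcal E(\xi,0)\big)=0.$$

The corrected pair is balanced and comes from a reward function. By (12), its $\Delta_K$ and $\Gamma_k$ are positive for $y\ge h$. By balance, they are positive everywhere. Lemma 3 now gives a $K$-truthful mechanism. $\blacksquare$

### H. Proof of Lemma 5

If $\theta<1/\sqrt2$, choose $\mu$ with $\max(\lambda,\theta)<\mu<\sqrt{1-\theta^2}$. Otherwise put $\mu=\theta$. Fix $\tilde\theta\in(0,\theta)$, and let $\tilde q,\tilde p,\tilde u,\tilde v$ correspond to it. Let $m\to\infty$ with $m=j+2k$ and $j/m\to\mu$. Define

$$Q(z)=\sum_{i=0}^k\binom{m-k}i\binom ki\,\tilde v^{\,m-k-i}\,\tilde u^{\,k-i}\,(\tilde p\tilde q)^i(1-z)^{2i}.\tag{13}$$

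This polynomial has degree $m$, and $Q(1)=1$.

*1) Nonnegative coefficients.* Consider all tensor products with $k$ factors $(\sqrt{\tilde q},-\sqrt{\tilde p})$ and $m-k$ factors $(\sqrt{\tilde p},\sqrt{\tilde q})$. Let $\psi$ be their sum divided by $\binom mk^{1/2}$. Expand $\langle\psi,\operatorname{diag}(1,z)^{\otimes m}\psi\rangle$, grouping the pairs of products that differ in $2i$ positions. The result is (13). So each coefficient of $Q$ is a sum of squares of coordinates of $\psi$.

*2) Zeros.* Put $x=\tilde u\tilde v/z=1+\tilde p\tilde q(1-z)^2/z$. The explicit formula for Jacobi polynomials [13, (4.3.2)] gives

$$Q=\tilde v^{\,j}z^kP_k^{(0,j)}(2x-1).$$

The last factor has $k$ distinct zeros $x\in(0,1)$. By the Jacobi differential equation [13, (4.2.1)], the function $Z(x)=x^{j/2}P_k^{(0,j)}(2x-1)$ satisfies

$$\big(x(1-x)Z'\big)'=\tfrac14\big(j^2/x-m(m+2)\big)Z.$$

Also $x(1-x)Z'\to0$ as $x\downarrow0$. Hence $|Z|$ increases on $(0,j^2/(m(m+2))]$ and has no zero there. Since $\mu>\tilde\theta$, all $k$ zeros lie in $(\tilde\theta^2,1)$ for large $m$.

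As $z$ runs over the unit circle, $x$ takes each value in this interval twice. So all $2k$ zeros of $Q/\tilde v^{\,j}$ lie on the unit circle.

*3) Tilting.* Put $s=\tilde p/(\tilde qa)>1$ and $G_1(z)=Q(sz)/Q(s)$. This is a probability generating function divisible by $v^j$. Its remaining zeros have modulus $1/s$.

Fix $\tau>0$. Convexity of $t\mapsto\log Q(e^t)$ gives $G_1'(1)/m\ge\tau^{-1}\log Q(e^{\tau/m})$ for large $m$. Fatou's lemma applied to (13) gives

$$\liminf_{m\to\infty} Q(e^{\tau/m})\ge e^{\tau(1+\tilde\theta\mu)/2}\,I_0\Big(\tau\sqrt{\tilde p\tilde q(1-\mu^2)}\Big),$$

where $I_0(x)=\sum_i(x/2)^{2i}/i!^2$ satisfies $\log I_0(x)\sim x$. Letting $\tau\to\infty$, we obtain

$$\liminf_{m\to\infty}\frac{G_1'(1)}m\ge\frac12\Big(1+\tilde\theta\mu+\sqrt{(1-\tilde\theta^2)(1-\mu^2)}\Big).\tag{14}$$

*4) Choice of $G$.* Put $N_0=j$.

If $\theta<1/\sqrt2$, take $G=vG_1$ and $L_0=m+1$. At $\tilde\theta=\theta$, the right side of (14) exceeds $1/2+\theta\mu$, because $\mu^2<1-\theta^2$.

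If $\theta\ge1/\sqrt2$, choose $\lambda'\in(\lambda,1/(2\theta))$, so that $\lambda'<\theta$. Take $L_0=\lceil j/\lambda'\rceil$, which exceeds $m$ for large $m$, and $G=z^{L_0-m-1}vG_1$. As $\tilde\theta\to\theta$, the right side of (14) tends to $1$, while $1/2+\theta\lambda'<1$.

In both cases, property 3 holds when $\tilde\theta$ is close to $\theta$ and $m$ is large. Property 1 was shown above. Property 2 follows from $|G|\le|v|$ on the unit circle. $\blacksquare$

### I. Proof of Proposition 2

Fix $\lambda\in(0,\lambda^*)$ and take $G$ from Lemma 5. Squaring $G$ and doubling $L_0$ and $N_0$ if necessary, assume that $L_0$ is even. For large $n$, let $t$ be the least integer with $tN_0\ge n-1-(t+1)L_0$. Put

$$L=(t+1)L_0=2h,\qquad K=L+1,\qquad N=n-K\le tN_0.$$

Then $K/n\to L_0/(L_0+N_0)<1/(1+\lambda)$. It suffices to show that no $K$-truthful mechanism exists for large $n$.

Suppose one does. By (6), we can subtract a constant from $R$ so that $S_K[u^K]=S_L[u^L]=0$. Let $Y$ have generating function $G^{t+1}$, and put

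$$\Sigma(y)=S_K(y+1)+S_L(y).$$

We show that the incentive constraints make $\mathbb E\Sigma(Y)$ substantially negative, whereas (5) makes it negligible. The rewards may vary on exponential scales, so we first introduce suitable weights.

*1) Weights.* For $0\le y\le L$, let

$$\Theta(y)=\inf_{s\ge1}G(s)^{t+1}s^{-y}.$$

This function is positive, nonincreasing, and log-concave. Jensen's inequality gives $G(s)\ge s^{L_0/2}$ for $s\ge1$, so $\Theta(y)=1$ for $y\le h$. We claim that

$$\Pr(Y\ge y)\gtrsim\Theta(y),\qquad\Pr(Y=y)\le\Theta(L-y),\tag{15}$$

$$\frac{\Theta(x)}{\Theta(y)}\gtrsim\binom Lx\Big/\binom Ly\qquad\text{for }h\le y\le x\le L.\tag{16}$$

For the first bound, exponential tilting gives a law $\nu$ on the support of $G$, with mean at least $y/(t+1)$, such that $\Theta(y)=e^{-(t+1)D(\nu\|G)}$. Round its masses down to multiples of $1/(t+1)$ and move the excess to $L_0$. This does not lower the mean, and it changes $(t+1)D(\nu\|G)$ by $O(\log t)$. An empirical law $\nu$ occurs with probability at least $(t+2)^{-L_0-1}e^{-(t+1)D(\nu\|G)}$ [14, Th. 11.1.4], which gives the bound.

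For the second bound, put $G^*(z)=z^{L_0}G(1/z)$. Since the zeros of $G$ lie in the disk, $G(r)\le G^*(r)$ for $0<r\le1$. Now apply this to $\Pr(Y=y)\le G(r)^{t+1}r^{-y}$ and minimize over $r$.

For (16), the location of the zeros $z_i$ gives

$$\frac{sG'(s)}{G(s)}=\sum_i\operatorname{Re}\frac s{s-z_i}\ge\frac{L_0s}{s+1}\qquad(s\ge1).$$

So $G(s)^{t+1}/(1+s)^L$ is nondecreasing. For $s,s'\ge1$ with minimum $s_-$ and maximum $s_+$, it follows that

$$G(s_-)^{t+1}s_-^{-y}\,(1+s_+)^Ls_+^{-x}\le G(s)^{t+1}s^{-x}\,(1+s')^L(s')^{-y}.$$

Take infima. For $y\ge h$, the quantity $\inf_{s\ge1}(1+s)^Ls^{-y}$ is within a factor $L+1$ of $\binom Ly$. This proves (16).

*2) Size of the rewards.* Taking out-of-range terms to be zero, put

$$\Delta(y)=\Delta_K(y)+\Delta_L(y-1)+\Delta_L(y),\qquad M=\max_{y\ge h}\Theta(y)\Delta(y).$$

Define $w(y)=1/\Theta(y)$ for $y\ge h$, and $w(y)=a^{L-2y}/\Theta(L-y)$ for $y\le h$. Lemma 3 gives $M>0$ and $0\le\Delta\lesssim Mw$.

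The product $Pw$ is symmetric about $h$. By (16), it decreases away from $h$, up to a polynomial factor. In particular $Pw\lesssim\epsilon$, where $\epsilon=P(h)=e^{-\Omega(n)}$.

Let $y_0=pL+O(1)$ be a mode of $P$. Then $w(y_0)\lesssim\epsilon$. Both $AS_K$ and $S_L$ have mean zero under the unimodal law $P$. Summing increments from $y_0$ therefore gives

$$\Xi(y_0)\lesssim\max_yP(y)\Delta(y)\lesssim\epsilon M.$$

The function $w$ is log-convex on $[0,h]$ and nondecreasing on $[h,L]$. Between $y_0$ and $y$, it is thus at most $w(y_0)+w(y)$. Summing increments again gives

$$\Xi(y)\lesssim M\big(\epsilon+w(y)\big).\tag{17}$$

Apply (7) on the side of $y$ away from $y_0$. Up to polynomial factors, it bounds $|\rho(y)|+|\sigma(y)|$ by $M(\epsilon+w(y))$ when $y\le y_0$ or $y\ge h$, and by $M\epsilon/P(y)$ in between. Consequently, for every sufficiently small fixed $\delta>0$,

$$|\rho(y)|+|\sigma(y)|\lesssim\begin{cases}M/\Theta(y),&y\ge h-\delta n,\\ e^{-\Omega(n)}M/\Theta(L-y),&y<h-\delta n.\end{cases}\tag{18}$$

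*3) The bound from incentives.* The function $\Sigma$ is nonincreasing. Let $y^*\ge h$ attain $M$. If $Y\ge\min(y^*+1,L)$, then $\Sigma(Y)\le\Sigma(y_0)-\Delta(y^*)$. By (15) and (16), this event has probability $\gtrsim\Theta(y^*)$.

Moreover, (15) and (17) give

$$\mathbb E\,|\Sigma(\min(Y,y_0))|\lesssim M\Big(\epsilon+\sum_{y<y_0}a^{L-2y}\Big)\le e^{-\Omega(n)}M.$$

Hence, for large $n$,

$$\mathbb E\Sigma(Y)\le-n^{-O(1)}M.\tag{19}$$

*4) The bound from (5).* We have $\mathbb E\Sigma(Y)=S_K[zG^{t+1}]+S_L[G^{t+1}]$. By (4), this is a combination of the numbers $\rho[z^iG^t]$ and $\sigma[z^iG^t]$, for $0\le i\le L_0$, with coefficients $O(n)$.

Each $z^iG^t$ lies in $V$. By (5), these numbers equal $\sigma[H_i]$ and $\rho[H_i]$, respectively, where

$$H_i=J(z^iG^t)=z^{L_0-i}(G^*)^tb^N.$$

We bound the coefficients $H_{i,y}$ in two ways.

On $|z|=r\le1$, we have $|H_i(z)|\le G^*(r)^t$ and $G^*(r)\ge G^*(0)>0$. Cauchy's estimate gives

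$$|H_{i,y}|\lesssim\Theta(L-y).\tag{20}$$

On $|z|\ge1$, we have $|b|\ge1$. So $|H_i|\le|z|^{L_0}|H|^t$, where $H=G^*b^{N_0}$ is a polynomial. On the unit circle $|H|=|G|$, which is below $1$ except at $z=1$. At that point, property 3 of Lemma 5 gives

$$H'(1)=L_0-G'(1)+\theta N_0<L_0/2.$$

Thus $|H(z)||z|^{-L_0/2}$ has negative radial derivative near $z=1$. By compactness, there are $s_1>1$ and $\gamma<1$ such that $|H|\le\gamma s_1^{L_0/2}$ on $|z|=s_1$.

Write $G=v^{N_0}F$. Then $H/G=F^*/F$, where $F^*$ is the reversal of $F$. The polynomial $F$ is nonconstant and has all its zeros in the open disk. After increasing $\gamma<1$, we therefore also have $|H|\le\gamma|G|$ on $|z|\ge s_1$.

For $s\ge s_1$, Cauchy's estimate on $|z|=s$ gives $|H_{i,y}|\lesssim\gamma^tG(s)^{t+1}s^{-y}$. For $1\le s\le s_1$ and $y\ge h-\delta n$, the estimate on $|z|=s_1$ gives

$$|H_{i,y}|\lesssim\gamma^ts_1^{h-y}\le\gamma^ts_1^{\delta n}s^{h-y}\le\gamma^ts_1^{\delta n}G(s)^{t+1}s^{-y}.$$

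Since $t$ is proportional to $n$, we can choose $\delta$ so small that $\gamma^ts_1^{\delta n}=e^{-\Omega(n)}$. Taking the infimum over $s$ gives

$$|H_{i,y}|\le e^{-\Omega(n)}\Theta(y)\qquad\text{for }y\ge h-\delta n.\tag{21}$$

Together, (18), (20), and (21) yield $|\mathbb E\Sigma(Y)|\le e^{-\Omega(n)}M$. Since $M>0$, this contradicts (19) for large $n$. $\blacksquare$

### J. Proof of Proposition 3

The first claim follows from Theorems 1 and 3. For the second, Theorem 2 covers $n\le3$. Fix $n\ge4$ and put $K=\lceil n/2\rceil+1$, so that $1\le N<L$. Suppose that $R$ is $K$-truthful for common quality $q$.

Let $f_l$ be the expected reward of a truthful worker when exactly $l$ workers negate their data. Normalize so that $f_0=0$. By label symmetry, each negating worker earns $f_{n-l}$. Hence

$$F_k(l):=S_k[v^lu^{k-l}]=lf_{n-l}+(k-l)f_l.$$

Eliminating $f_l$ and $f_{n-l}$ gives, for $N\le l\le L$,

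$$lF_K(n-l)=(l-N)F_K(l)+NK\big(F_K(l)-F_L(l)\big).\tag{22}$$

Put $\alpha_k=\Delta_k[((1+z)/2)^{k-1}]$. Since $u-v=\theta(1-z)$ and $\Delta_k\ge0$,

$$F_k(l)-F_k(l+1)=\theta\,\Delta_k[v^lu^{k-1-l}]=\theta\alpha_k\big(1+O(\theta)\big),$$

with constants depending only on $n$. Thus $F_k(l)=-l\theta\alpha_k(1+O(\theta))$, and (22) becomes

$$(n+N-2l)\alpha_K=NK(\alpha_K-\alpha_L)+O(\theta)(\alpha_K+\alpha_L).$$

Subtracting the cases $l=N$ and $l=N+1$ gives $\alpha_K=O(\theta)(\alpha_K+\alpha_L)$. Either case then gives the same bound for $\alpha_L$.

For sufficiently small $\theta$, both must vanish. Then $\Delta_K=\Delta_L=0$, contradicting Lemma 3. $\blacksquare$
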